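# Dynamic Integer Linear Programming with Small Treedepth and Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast an integer linear program with a sparse matrix and small coefficients can be re-optimized after one piece of its data changes by an arbitrary amount. Such a change may move every coordinate of the optimum. Throughout, variable bounds are finite and all numbers have at most $L\ge\log n$ bits.

For 4-block programs with coefficients at most $a$ and blocks of size at most $k\times k$, we maintain the exact optimum under insertions and deletions of bricks in worst-case time $f(a,k)(\log n)^{O(k)}\mathrm{poly}(L)$. This covers $n$-fold and 2-stage stochastic programs with bounded blocks. For a fixed matrix of primal or dual treedepth $d$, we maintain the optimum in time $f\,n^{1-1/f}L^{f}$ and feasibility in time $f\,\mathrm{poly}(L)$, where $f=f(a,d)$.

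Under the Strong Exponential Time Hypothesis, and with preprocessing time of fixed polynomial degree, the exponent of $n$ for optimization must tend to one as $d$ grows. This holds already for three-stage programs and for $n$-fold programs with wide bricks.

## 1 Introduction

We study the problem
$$\min\{wx \mid Ax=b,\ l\le x\le u,\ x \text{ integral}\}, \tag{ILP}$$
where $A$ has at most $n$ rows and columns and entries of absolute value at most $a$. The *primal graph* of $A$ joins two columns that are nonzero in a common row. The *dual graph* joins two rows that are nonzero in a common column. A *td-decomposition* of a graph is a rooted forest on its vertices in which every edge joins an ancestor to a descendant. The least possible heights for the two graphs are the treedepths $\mathrm{td}_P(A)$ and $\mathrm{td}_D(A)$.

Eisenbrand, Hunkenschröder, Klein, Koutecký, Levin and Onn [7] showed that (ILP) is fixed-parameter tractable in $a$ and $d=\min\{\mathrm{td}_P(A),\mathrm{td}_D(A)\}$. The dependence on $n$ is now near-linear [4, 5], so little more can be gained when a program is solved once. However, these programs model scenarios, machines and agents, which come and go. We ask whether a changed program must be solved again from scratch.

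The difficulty is that an update need not have a local effect. In $\sum_i x_i=b$ with $0\le x_i\le 1$, raising $b$ from $0$ to $n$ changes every variable. A fast data structure can neither store the optimum explicitly nor reach it by short augmenting steps.

We fix $L\ge 2$ in advance, and assume that $n\le 2^L$, that $l\le u$, and that all entries of $w,b,l,u$ are integers of absolute value at most $2^L$. To *maintain the optimum* is to report, after each update, the optimal value or that the program is infeasible. A *coordinate query* asks for one coordinate of an optimal solution. All such queries between two updates refer to the same solution. All our algorithms are deterministic.

Our first result concerns *4-block programs*:
$$\min\Big\{\sum_{i=0}^n w^ix^i \;\Big|\; \sum_{i=0}^n B_ix^i=b^0,\quad C_ix^0+D_ix^i=b^i\ \ (1\le i\le n),\quad l\le x\le u,\ x\text{ integral}\Big\}.$$
The data with index $i\ge1$ form the $i$-th *brick*, and those with index $0$ are *global*. Different bricks may have different blocks. Without global variables this is an $n$-fold program, and without global rows it is a 2-stage stochastic program.

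**Theorem 1.** *There is a computable function $f$ with the following property. Consider 4-block programs with entries at most $a$ in absolute value, whose blocks have at most $k$ rows and $k$ columns. Their optimum can be maintained under insertion or deletion of a brick, and under replacement of the global data, in worst-case time*
$$f(a,k)\,(\log n)^{O(k)}\,\mathrm{poly}(L)$$
*per update. A coordinate query takes time $f(a,k)\,\mathrm{poly}(L)$.*

In the remaining theorems the matrix is fixed. An update replaces one entry of $b$, one entry of $w$, or one pair $(l_j,u_j)$.

**Theorem 2.** *There is a computable function $f=f(a,d)$ such that, after preprocessing in time $f\,n^2L^f$, the optimum of (ILP) can be maintained in worst-case time $f\,n^{1-1/f}L^f$ per update or coordinate query.*

**Theorem 3.** *There is a computable function $f=f(a,d)$ such that, after preprocessing in time $f\,n^2\,\mathrm{poly}(L)$, feasibility of (ILP) can be maintained in worst-case time $f\,\mathrm{poly}(L)$ per update.*

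The saving in Theorem 2 vanishes as $d$ grows. Under the Strong Exponential Time Hypothesis (SETH) this is unavoidable as soon as one level is added to the structure of Theorem 1. Recall from [7] that the *topological height* of a rooted tree is the largest number of vertices on a root-leaf path that do not have exactly one child.

**Theorem 4.** *Assume SETH. For all $\varepsilon>0$ and $c\ge 2$ there is a $d$ such that no data structure with preprocessing time $n^c\,\mathrm{poly}(L)$ and amortized update time $n^{1-\varepsilon}\,\mathrm{poly}(L)$ maintains the optimum of (ILP) on either of the following classes of $\{0,\pm1\}$-matrices:*

1. *those whose primal graph has a td-decomposition of height at most $d$ and topological height three;*
2. *those with at most $d$ linking rows, such that every column is nonzero in at most one other row.*

The second class consists of $n$-fold programs with one local row per brick but no bound on the width of a brick. Static algorithms need no such bound. For a given $d$, the exponents in Theorems 2 and 4 do not match, and we make no attempt to optimize $f$.

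The idea behind Theorem 1 is that an optimum has a short description: the global variables, one price for each global row, and boundedly many exceptional bricks. Every other brick gives its best response to the global variables and prices. We show that this response, and the costs of small deviations from it, can be tabulated on boundedly many cells. The facet normals of these cells come from a fixed finite set, whatever the costs are. Orthogonal range searching can therefore add up all responses and find the exceptional bricks without visiting the others.

### 1.1 Related Work

**Static algorithms.** We use the Graver basis bounds of [7]. Cslovjecsek et al. [4] proved a proximity bound, independent of $n$, for the Lagrangian relaxation of the linking rows. Our Lemma 10 is a variant of it.

The study of 4-block programs began in [10]. Their fixed-parameter tractability was proved recently by Koutecký, Lassota and Ligthart [15] and by Jansen, Ohnesorge and Wambsganz [13], building on Ligthart's periodic convexity of value functions [18]. Section 2.4 follows this line of work and is not new.

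Piecewise affine solutions of parametric integer programs go back to [3, 8], and appear for bricks in [16]. Section 2.2 needs them for subprograms of unbounded size, with normals that do not depend on the objective.

**Dynamic algorithms.** The closest predecessor is the convolution tree of [7]. For small dual treedepth it maintains a best short augmenting step in logarithmic time per changed coordinate. Using it to follow one of our updates can require $\Omega(n)$ steps. Henzinger et al. [11] maintain approximate solutions of dynamic programs. We know of no earlier sublinear bound for exact optimization of $n$-fold or 2-stage stochastic programs under updates of arbitrary size.

Thresholds between fast and slow updates, and partitions into heavy and light parts, are familiar from query maintenance in databases [2, 14]. Our lower bound uses the split-and-list method [22], in the manner of [1].

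**Organization.** Section 2 proves Theorem 1 and develops tools that are reused later. Section 3 proves Theorems 2 and 3. Section 4 gives applications, and Section 5 proves Theorem 4.

## 2 Polylogarithmic Updates for 4-Block Programs

A *constant* is a number bounded by a computable function of the parameters at hand. The letter $K$ denotes a constant that may grow from one occurrence to the next. In upper bounds, $\mathrm{poly}$ has absolute degree.

A sum of integer vectors is *conformal* if all summands lie in one orthant. The *Graver basis* $\mathcal G(A)$ consists of the nonzero integer vectors in $\ker A$ that are not conformal sums of two such vectors. We write $g_1(A)$ and $g_\infty(A)$ for the largest $\ell_1$- and $\ell_\infty$-norms of its elements.

**Proposition 5** (see [7]).

1. *Every integer vector in $\ker A$ is a conformal sum of elements of $\mathcal G(A)$, with repetitions allowed. Hence a feasible $x$ is optimal if and only if no $g\in\mathcal G(A)$ has $wg<0$ and $l\le x+g\le u$.*
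2. *If $A$ has $m$ rows, then $g_1(A)\le(2ma+1)^m$. Moreover, $g_\infty(A)$ is bounded by a computable function of $a$ and $\mathrm{td}_P(A)$, and $g_1(A)$ by one of $a$ and $\mathrm{td}_D(A)$.*
3. *Problem (ILP) can be solved in time $f(a,d)\,\mathrm{poly}(n,L)$. A td-decomposition of height $d$ can be found in time $f(d)\,n^2$.*

If $x$ and $x'$ are feasible and $x'-x$ is a conformal sum of kernel vectors, then adding any subsum to $x$ gives a feasible point. We use this without further mention.

Let $W$ bound $|wx|$ for $l\le x\le u$. To *soften* a row is to give it two slack variables with coefficients $+1$ and $-1$, cost $2W+1$, and range $[0,U]$. The softened program has value at most $W$ exactly when the original is feasible, and then its optima are those of the original. We choose $U$ large enough to satisfy the row for all values of the other variables that will occur. Both $W$ and $U$ can be fixed in advance with $KL$ bits.

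### 2.1 Cells and Stabbing Queries

In this subsection the dimension $p$ is a parameter.

**Definition 6 (Regions and cells).** A *$K$-region* in $\mathbb R^p$ is the solution set of a system of inequalities $hy\le\beta$ or $hy<\beta$, where $h\in\mathbb Z^p$, $\|h\|_\infty\le K$, and $\beta$ is rational. A *$K$-cell* is the intersection of a $K$-region with a set $r+M\mathbb Z^p$, where $r\in\mathbb Z^p$ and $1\le M\le K$.

One inequality for each normal $h$ suffices, so a region is described by a constant number of rationals.

**Lemma 7 (Refinement).** *Given $N$ $K$-cells, one can partition $\mathbb Z^p$ into at most $KN^K$ $K$-cells so that each given cell is a union of parts. The partition, with a sample point in each part, is computable in time $KN^K\mathrm{poly}(L)$. The same holds for regions in $\mathbb R^p$.*

*Proof.* For each normal $h$, the right-hand sides cut the range of $hy$ into at most $2N+1$ points and open intervals. Choose one of these for every $h$. For cells, also choose a residue of $y$ modulo $K!$. Lenstra's algorithm [17], or linear programming for regions, discards the empty choices and finds sample points. ∎

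**Lemma 8 (Stabbing).** *Consider $N$ sets $Q\times R$, where $Q$ is a $K$-cell, $R$ is a $K$-region, and the total dimension is $p$. Let each set carry an element of a commutative monoid. We can support insertions, deletions, and queries for the sum over all sets containing a given point, each with $K\log^{2p+1}N$ arithmetic and monoid operations in the worst case.*

*Proof.* We first split a region into a constant number of regions defined by at most $2p$ inequalities each. Solve for $y_p$ in the inequalities that contain it. Distinguish cases according to which lower bound and which upper bound is most restrictive, breaking ties by a fixed order that prefers strict inequalities. Each case consists of at most two inequalities involving $y_p$ and a $2K^2$-region in the other variables. Split the latter by induction.

Group the resulting sets by modulus, residue, list of normals, and strictness of the inequalities. There are constantly many groups. Within a group, a set is determined by at most $2p$ right-hand sides, which we view as a point. The sets containing the query point correspond to an orthant.

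A balanced tree maintains a monoid sum with $O(\log N)$ operations per update. By Willard and Lueker [21], each range restriction can be added at a worst-case factor $O(\log N)$. ∎

### 2.2 Parametric Optima

Call an affine map *small* if the entries of its linear part have constant numerators and denominators. The *$G$-pattern* of a vector $z$ with $l\le z\le u$ is the list of all numbers $\min\{z_j-l_j,G\}$ and $\min\{u_j-z_j,G\}$. It determines which steps of $\ell_\infty$-norm at most $G$ respect the bounds.

**Lemma 9 (Parametric Lemma).** *Let $E$ have at most $s$ rows and columns and $\mathrm{td}_P(E)\le d$. Let $C$ have $p$ columns, and let both matrices have entries at most $a$ in absolute value. For $y\in\mathbb Z^p$ consider*
$$P(y):\qquad \min\{wz\mid Ez=b-Cy,\ l\le z\le u,\ z\text{ integral}\}.$$
*For every $G$ there is a constant $K=K(a,d,p,G)$ such that, in time $Ks^K\mathrm{poly}(L)$, one can partition $\mathbb Z^p$ into at most $Ks^K$ $K$-cells of two kinds. On a cell of the first kind, $P(y)$ is infeasible. A cell of the second kind comes with a small affine map $z(y)$ that is optimal for $P(y)$ and has the same $G$-pattern throughout the cell.*

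*Proof.* The condition on patterns can always be arranged last. Since the maps are small, each equation $z_j(y)-l_j=i$ or $u_j-z_j(y)=i$ with $0\le i<G$ defines a $K$-cell. It suffices to refine by all of these using Lemma 7.

We use induction on the height of a td-decomposition of the primal graph of $E$. If $E$ has no columns, the feasible parameters form the single cell $Cy=b$. If the forest has several trees, the program splits into independent parts, one of which holds the rows that vanish on $E$. We treat the parts separately and take a common refinement.

So consider a single tree with root variable $t$, and regard $t$ as an extra parameter. Induction gives a partition of $\mathbb Z^{p+1}$ with optimal maps $z'(y,t)$ for the other variables. Keep the feasible cells, intersect them with the bounds of $t$, and refine them so that $(t,z'(y,t))$ has constant $g_\infty(E)$-pattern on each.

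By Proposition 5(1), whether a feasible point is optimal for $P(y)$ depends only on this pattern. Hence on each cell, $(t,z'(y,t))$ is optimal for $P(y)$ either at all points or at none. Call the cell *good* in the first case. We test this at a sample point using Proposition 5(3).

If $P(y)$ is feasible and $t$ is the root value of an optimum, then $(y,t)$ lies in a good cell. It therefore remains to describe, for each good cell $Q$, the partial function
$$t_Q(y)=\min\{t\mid (y,t)\in Q\}.$$

Let $Q$ be a $K$-cell with modulus $M$, and fix the residue of $y$ modulo $M\cdot K!$. Consider a lower bound $t\ge(hy-\beta)/\eta$ of $Q$. Its right-hand side varies by multiples of $M$ within the residue class. So the least $t$ of the required residue that satisfies it is an affine function of $y$, with linear part $h/\eta$.

The function $t_Q$ is the maximum of these functions, wherever that maximum satisfies the other conditions of $Q$. Distinguish which function is largest, and substitute it into the other inequalities. This splits the domain of $t_Q$ into constantly many cells, on each of which $t_Q$ is a small affine map.

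Take a common refinement of these cells over all good $Q$. On a part contained in the domain of some $t_Q$, use the map $y\mapsto(t_Q(y),z'(y,t_Q(y)))$. On the other parts $P(y)$ is infeasible. Each of the at most $d$ levels raises the number of cells to a constant power and multiplies bit lengths by a constant. ∎

The proof never compares two cost functions on a whole cell. This is why the costs do not enter the normals.

### 2.3 From Prices to Integer Optima

Let $X=X_1\times\dots\times X_N$, where each *block*
$$X_i=\{x^i\text{ integral}\mid D_ix^i=b^i,\ l^i\le x^i\le u^i\}$$
is nonempty and $g_1(D_i)\le\gamma$. Blocks may be large. Let $B=(B_1\ \cdots\ B_N)$ have at most $\rho$ rows and entries at most $a$ in absolute value. The parameters are now $a$, $\gamma$ and $\rho$.

The rows of $B$ are divided into *priced* rows $B'$, with given prices $\pi$, and *enforced* rows $B''$. We consider
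$$\min\{(w-\pi B')x\mid B''x=b^0,\ x\in X\}. \tag{Link}$$
Priced rows will be needed only in Section 3.2.

For $\lambda=(\pi,\mu)$, call $w-\lambda B$ the *reduced cost*. Let $X_i(\lambda)$ be the set of its minimizers over $X_i$, and let $X(\lambda)=\prod_iX_i(\lambda)$. The Lagrangian function is
$$q(\mu)=\mu b^0+\min_{x\in X}(w-\lambda B)x .$$

The hypograph of $q$ is a rational polyhedron of constant dimension. The values $Bx$ and $wx$ for one $x\in X(\lambda)$ provide a separation oracle for it. Suppose the data have $KL$ bits. By the equivalence of separation and optimization [9], $K\,\mathrm{poly}(L)$ oracle calls and further operations either find a maximizer of $q$ or show that $q$ is unbounded. In the latter case (Link) is infeasible.

**Lemma 10 (Proximity, cf. [4]).** *There is a constant $\Gamma\ge\gamma$ with the following property. If (Link) is feasible and $\mu$ maximizes $q$, then some optimum $x^*$ and some $\hat x\in X(\lambda)$ satisfy $\|x^*-\hat x\|_1\le\Gamma$.*

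*Proof.* Let $D$ be block diagonal with blocks $D_i$, so $g_1(D)\le\gamma$. Since $\mu$ is a maximizer, $b^0\in\mathrm{conv}\,(B''X(\lambda))$. Choose $\hat x\in X(\lambda)$ so that $e=b^0-B''\hat x$ has least Euclidean norm.

For $x'\in X(\lambda)$, write $x'-\hat x$ as a conformal sum of elements $g\in\mathcal G(D)$. Their reduced costs are nonnegative and add up to zero, so $\hat x+g\in X(\lambda)$ for each of them. By the choice of $\hat x$, each vector $v=B''g$ satisfies $2e\cdot v\le\|v\|_2^2$.

As $x'$ varies, these vectors generate a cone containing $e$. Write $e=\sum_j\alpha_jv_j$ with $\alpha_j\ge0$ and linearly independent $v_j$ among them. The $v_j$ are integral with entries at most $a\gamma$, so Cramer's rule gives $\alpha_j\le K\|e\|_2$. Thus
$$\|e\|_2^2=\sum_j\alpha_j\,e\cdot v_j\le K\|e\|_2,$$
and $\|e\|_2\le K$.

Now take an optimum $x^*$ nearest to $\hat x$ in the $\ell_1$-norm. Write $x^*-\hat x=g_1+\dots+g_m$ conformally, with $g_j\in\mathcal G(D)$. Each $g_j$ has nonnegative reduced cost. No nonempty subsum lies in $\ker B''$, since subtracting it from $x^*$ would give a nearer optimum.

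Consequently the all-ones vector is a Graver element of the matrix with columns $B''g_1,\dots,B''g_m,-e$. Proposition 5(2) bounds $m$ by a constant. ∎

Call block $i$ *tied* at $\lambda$ if $|X_i(\lambda)|>1$. We keep ties rare by perturbing the objective. Say that $w$ is *$\kappa$-generic* if $wh\ne0$ for every nonzero integer vector $h$ with $\|h\|_1\le\kappa$.

**Lemma 11 (Perturbation).** *Let the columns have distinct identifiers $j\in\{1,\dots,m\}$. Put*
$$\theta=2\kappa m^\kappa,\qquad p_j=\sum_{e=0}^{\kappa-1}j^e\theta^e,\qquad \tilde w=(\kappa p_m+1)w+p .$$
*Then $\tilde w$ is $\kappa$-generic. If $\kappa\ge g_1(A)$, every optimum of (ILP) for $\tilde w$ is an optimum for $w$.*

*Proof.* Let $0<\|h\|_1\le\kappa$. By the Vandermonde determinant, one of the moments $\sum_jh_jj^e$ with $e<\kappa$ is nonzero. All of them are smaller than $\theta$ in absolute value, so $ph\ne0$. Also $|ph|\le\kappa p_m$. Hence $\tilde wh\ne0$, and $wh<0$ implies $\tilde wh<0$. Now apply Proposition 5(1). ∎

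For constant $\kappa$ the entries of $\tilde w$ have $KL$ bits, and $\tilde w_j$ depends on no other cost than $w_j$. Our algorithms optimize $\tilde w$ and carry the unperturbed cost along.

Fix any $\bar x\in X(\lambda)$, and let $v$ range over the nonzero integer vectors with $\|v\|_\infty\le a\Gamma$. A *$v$-move* of block $i$ is a vector $h$ with $\bar x^i+h\in X_i$ and $B_ih=v$. Numbers $\delta_i(v)\in\mathbb Z\cup\{\infty\}$ are *move costs* if the following hold:

- each finite $\delta_i(v)$ equals $w^ih$ for some $v$-move $h$;
- $\delta_i(v)\le w^ih$ for every $v$-move $h$ with $\|h\|_1\le\Gamma$.

The *shortlist* $J$ contains, for each $v$, the $\Gamma+\rho$ blocks with smallest $\delta_i(v)$, or all blocks if there are fewer. Its size is constant.

**Lemma 12 (Shortlist Lemma).** *Let $w$ be $\kappa$-generic for a sufficiently large constant $\kappa$, and let $\mu$ maximize $q$. If (Link) is feasible, it has an optimum that agrees with $\bar x$ on all blocks outside $J$.*

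*Proof.* As in Lemma 10, a tied block $i$ has an element $g^i\in\mathcal G(D_i)$ with $\bar x^i+g^i\in X_i(\lambda)$. Thus $w^ig^i=\lambda B_ig^i$, and genericity gives $B_ig^i\ne0$.

At most $\rho$ blocks are tied. Otherwise, $\rho+1$ of the vectors $B_ig^i$ would have an integer linear dependency with constant coefficients. The same combination of the $g^i$ would be a nonzero vector $h$ of constant norm with $wh=\lambda Bh=0$.

For all $j$ and $v$ we have $\delta_j(v)\ge\lambda v$, with equality only if $j$ is tied. A tied block $i$ attains equality at $v=B_ig^i$. Therefore every tied block belongs to $J$.

Take $x^*$ and $\hat x$ from Lemma 10. On untied blocks $\hat x=\bar x$. So $x^*$ differs from $\bar x$ on at most $\Gamma$ untied blocks, and on each by a vector of $\ell_1$-norm at most $\Gamma$.

Suppose that it differs by $h\neq 0$ on a block $i\notin J$, and let $v=B_ih$. Then $v\ne0$, for otherwise undoing $h$ would improve $x^*$. Among the $\Gamma+\rho$ blocks listed for $v$, at most $\rho$ are tied and at most $\Gamma-1$ others differ from $\bar x$. Choose a listed block $j$ of neither kind. Undo $h$, and apply to block $j$ a $v$-move of cost
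$$\delta_j(v)\le\delta_i(v)\le w^ih .$$
This preserves $Bx^*$, optimality, and the number of changed untied blocks. It removes one change outside $J$ and leaves the others as they were. Repeating the step proves the lemma. ∎

The *summary* of a set of blocks at $\lambda$ has two parts. The first consists of the sums of the images $B_i\bar x^i$ and of the costs of the $\bar x^i$. The second lists, for each $v$, the $\Gamma+\rho$ smallest move costs, each with its block and that block's terms in the sums.

Summaries are combined by adding the sums and by merging and truncating the lists, with ties broken by a fixed total order. They form a commutative monoid. An oracle for summaries suffices to maximize $q$, to find $J$, and to compute the total contribution of the blocks outside $J$.

### 2.4 The Global Variables

The next lemma is Ligthart's decomposition property [18]. The passage from it to convexity in fixed dimension underlies [13, 15], and the argument about simplices is known from [19]. We include proofs in the form that we need.

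**Lemma 13 (Splitting).** *There is a constant $M=M(a,d)$ with the following property. If $\mathrm{td}_D(A)\le d$, $x$ is integral, and $Ax$ is divisible by $NM$, then $x$ is a conformal sum of $N$ integer vectors, each with image $Ax/N$.*

*Proof.* We use induction on $d$. The case without rows is trivial, and independent blocks are treated separately. So let $\alpha$ be the root row, and let the remaining rows form a matrix $A'$ with constant $M'$. Let $H\ge a\,g_1(A')$ be a positive constant, and put
$$\Lambda=(2H+1)!,\qquad S=(2H+1)\Lambda,\qquad M=SM'.$$

Split $x$ conformally into $NS$ parts $x_j$ with equal images under $A'$, choosing the split that minimizes $\sum_j(\alpha x_j)^2$. Suppose that $\alpha x_i-\alpha x_j>H$. A conformal decomposition of $x_i-x_j$ then contains some $g\in\mathcal G(A')$ with $0<\alpha g\le H$. Replacing the two parts by $x_i-g$ and $x_j+g$ gives a better split, a contradiction.

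Hence the deviations of the $\alpha x_j$ from their mean, which is an integer, lie in $[-H,H]$. Partition the parts into minimal groups of total deviation zero. By Proposition 5(2), a group has at most $2H+1$ members.

Combine groups of equal size into bundles of exactly $\Lambda$ parts. Fewer than $S$ parts are left over, and their number is divisible by $\Lambda$. So we can assemble the bundles and the leftover into $N$ classes, each with $S$ parts and total deviation zero. The sums of these classes are the required vectors. ∎

**Lemma 14 (Periodic convexity).** *Let $A$ and $M$ be as in Lemma 13, let $C$ be an integer matrix with $k$ columns, and let*
$$V(y)=\min\{wx\mid Ax=b-Cy,\ l\le x\le u,\ x\text{ integral}\}.$$
*Fix $r\in\mathbb Z^k$, and suppose that $\varphi(z)=V(r+Mz)$ is finite on the integer points of a ball $Z$. Then $\varphi$ agrees with a convex function on $Z\cap2k\mathbb Z^k$.*

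*Proof.* Let $x$ and $x'$ be optimal at integer points $z-p$ and $z+p$ of $Z$, where $z$ and $p$ are integral. By Lemma 13, $x'-x=h+h'$ conformally with $Ah=Ah'$. Both $x+h$ and $x+h'$ are feasible at $z$, so
$$2\varphi(z)\le\varphi(z-p)+\varphi(z+p).\tag{1}$$

Consider a simplex in $Z$, of any dimension, with vertices $2kv_j$, $v_j\in\mathbb Z^k$. Subtract an affine function so that $\varphi$ vanishes at the vertices. It suffices to show that $\varphi\le0$ at the integer points of the simplex, since then $\varphi$ agrees on $Z\cap2k\mathbb Z^k$ with its lower convex envelope over that set.

Every integer point $z$ of the simplex that is not a vertex is the midpoint of two other such points. If two of its barycentric coordinates, say $i$ and $j$, are at least $1/(2k)$, take $z\pm(v_i-v_j)$. Otherwise some coordinate $j$ exceeds $1/2$, and we take $2kv_j$ and $2z-2kv_j$.

If the maximum of $\varphi$ over these points were positive, an extreme point of the convex hull of the maximizers would therefore violate (1). ∎

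**Proposition 15** (Veselov et al. [20]). *Suppose that a function on the integer points of a ball of radius $\varrho$ in $\mathbb R^k$ is the restriction of a convex function. Then it can be minimized with $2^{O(k^2\log k)}\log\varrho$ comparisons of its values and $2^{O(k^2\log k)}\mathrm{poly}(\log\varrho)$ further operations.*

### 2.5 The Proof

*Proof of Theorem 1.* **Normalization.** Introduce free variables $y\in\mathbb Z^k$ of cost zero, and replace each term $C_ix^0$ by $C_iy$. Treat $x^0$ as an ordinary brick with local rows $y-x^0=0$. Soften all rows, collecting the slack variables of the global rows in one more brick. Every update now changes $b^0$, or inserts or deletes a constant number of bricks, or both.

Let $V(y)$ be the optimal value for fixed $y$. This is a program of the form (Link) without priced rows, and its matrix has dual treedepth at most $2k$. Perturb its objective as in Lemma 11, with $\kappa$ large enough for Lemmas 11 and 12. Identifiers of deleted columns are reused.

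**Tables.** For a brick $i$, use Lemma 7 to partition the price space into constantly many regions $R$, on each of which every $g\in\mathcal G(D_i)$ has reduced cost of constant sign. By Proposition 5(1), for any $y$ the set $X_i(\lambda)$ is the same for all $\lambda\in R$.

For each $R$, apply Lemma 9 to the brick with $G=\Gamma$, using the reduced cost at a sample point of $R$. We obtain constantly many sets $Q\times R$, on each of which a small affine map $\bar x^i(y)$ selects an element of $X_i(\lambda)$. Infeasible cells are dropped. By softening, they contain no $y$ that will be queried.

The $\Gamma$-pattern is constant on $Q$, so the set of moves of $\ell_1$-norm at most $\Gamma$ is constant too. Let $\delta_i(v)$ be the least cost of such a $v$-move. Then on $Q\times R$ the summary of the brick consists of constant move costs and of affine functions of $y$. All these affine functions have a common constant denominator.

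Store these summaries in the structure of Lemma 8. Inserting or deleting a brick takes time $K(\log n)^{O(k)}\mathrm{poly}(L)$. One query returns the summary of all bricks at any $(y,\lambda)$ in the same time.

**Evaluating $V(y)$.** Maximize $q$ using $K\,\mathrm{poly}(L)$ queries, and obtain the shortlist $J$ with one more. Fix the bricks outside $J$ to $\bar x^i(y)$, and solve the remaining program, which has constant size. By Lemmas 12 and 11, the unperturbed cost of the resulting solution is $V(y)$.

**Minimizing $V$.** For each $r\in\{0,\dots,2kM-1\}^k$, minimize $V(r+2kMz)$ over the integer points with $\|z\|_2\le k2^{L+1}$. These points cover all possible values of $x^0$. For large enough $U$, the function $V$ is finite on the corresponding balls. Hence Lemma 14 and Proposition 15 apply, and $KL$ evaluations suffice.

The best result gives the optimal value, or shows infeasibility if it exceeds $W$. We keep the corresponding $y$, $\lambda$, and solution on $J$. A coordinate outside $J$ is read from the table of its brick. ∎

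*Remark.* The factor $(\log n)^{O(k)}$ reflects the cost of orthogonal range searching. For a point $p\in\mathbb Z^k$, a brick with $k+1$ columns can have the value $\max\{0,y_1-p_1,\dots,y_k-p_k\}$. The difference $V(y+\mathbf 1)-V(y)$ then counts the points that do not strictly dominate $y$. So Theorem 1 contains dynamic dominance counting as a special case.

## 3 Sublinear Updates for Small Treedepth

Both cases of Theorem 2 use a rooted tree with $O(n)$ vertices and height at most $d+3$. Given $s\ge2$, call a vertex *heavy* if its subtree has more than $s$ vertices, and *light* otherwise. There are at most $Kn/s$ heavy vertices. We may assume that the root is heavy, since otherwise we solve the program from scratch.

We tabulate light subtrees and search through the heavy vertices. We will show that an update takes time
$$K L^{K}\,(s^{K_0}+n/s)\tag{2}$$
for a constant $K_0$, and that all tables can be built in time $KL^Kn\,s^{K_0}$. The choice $s=\Theta(n^{1/(K_0+1)})$ then proves Theorem 2.

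### 3.1 Primal Treedepth

Take a td-decomposition of the primal graph, and add as a root a dummy variable fixed to zero. Soften each row, and hang its two slack variables as a path below the deepest variable of the row, or below the root for a zero row. A row *belongs* to each subtree that contains both of its slack variables.

Let $c$ be the root or a child of a heavy vertex, and let $y$ assign values to the proper ancestors of $c$. Define $V_c(y)$ as the optimal value over the variables in the subtree of $c$, subject to the rows belonging to it. It is finite whenever $y$ respects the bounds. For heavy $c$,
$$V_c(y)=\min_{l_c\le t\le u_c}F(t),\qquad F(t)=w_ct+\sum_{c'\text{ child of }c}V_{c'}(y,t).$$

**Lemma 16 (Line search).** *The function $F$ can be minimized with $KL$ evaluations.*

*Proof.* Let the constant $G$ bound $g_\infty$ for the matrix of the subtree. Suppose that $t$ is not optimal and $t^*$ is. Take best solutions $x$ and $x^*$ with these values at $c$. A conformal decomposition of $x^*-x$ contains a Graver element of negative cost. Its coordinate at $c$ is nonzero, because $x$ is best for $t$. Hence $F$ strictly decreases along some step of length at most $G$ from $t$ towards $t^*$.

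Maintain an interval that contains an optimum. Evaluate $F$ on a window of $2G$ consecutive integers in its middle, and let $t$ be the best of them. Suppose that $t$ lies in the left half of the window. If some optimum lies to the right of the window, then $t$ is itself optimal by the previous paragraph. So everything to the right of the window can be discarded. The other case is symmetric. After $O(L)$ rounds, $O(G)$ points remain. ∎

For each light child $c'$ of a heavy vertex $c$, tabulate $V_{c'}$ by Lemma 9. Store the affine pieces of all light children of $c$ in one stabbing structure. An update affects at most one table, which we rebuild in time $KL^Ks^{K_0}$.

To evaluate $F(t)$, make one stabbing query and one recursive call for each heavy child. By Lemma 16, each heavy vertex is called at most $(KL)^{d+3}$ times when we evaluate the root. This gives (2).

For a coordinate query, follow the computed minimizers down from the root. On reaching a light subtree, use its table.

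### 3.2 Dual Treedepth

Take a td-decomposition of the dual graph, and add the row $0=0$ as a root. Attach each column as a leaf below the deepest row in which it is nonzero, or below the root if it is zero.

Each vertex $c$ defines a block $X_c$, given by the rows and columns in its subtree. Let $D_c$ be its matrix, and let $B_c$ hold the coefficients of its columns in the proper ancestors of $c$. By Proposition 5(2), one constant $\gamma$ bounds all $g_1(D_c)$.

A shortlisted block may now be too large to solve directly, so we apply Lemma 12 again inside it. Write $\Gamma(\rho)$ for the constant of Lemma 10, taken to be nondecreasing in $\rho$. Set
$$\rho_1=d+1,\qquad \rho_{j+1}=\rho_j+\big(2a\Gamma(\rho_j)+1\big)^{\rho_j}\big(\Gamma(\rho_j)+\rho_j\big).$$
We choose the perturbation and the size of stored summaries for $\rho_{d+1}$. A summary for a smaller $\rho_j$ is obtained by truncation. Below, $w$ is the perturbed objective.

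**Tables.** We tabulate *every* light vertex $c$. There are at most $Ks^\gamma$ integer vectors in $\ker D_c$ of $\ell_1$-norm at most $\gamma$, and their images under $B_c$ have constant entries. By Lemma 7, the space of prices of the ancestors of $c$ splits into $Ks^K$ regions on which the reduced costs of all these vectors have constant signs.

On such a region $X_c(\lambda)$ is constant. Compute one of its elements by Proposition 5(3). Compute move costs by enumerating the moves of $\ell_1$-norm at most $\Gamma(\rho_{d+1})$. Each vertex keeps the summaries of its light children in a stabbing structure.

An update affects only the tables on one root-leaf path. They are rebuilt in time $KL^Ks^{K_0}$. We also count the empty light blocks. If any block is empty, the whole program is infeasible.

**The procedure.** For heavy $c$, the procedure $\mathrm{Solve}(c)$ optimizes over $X_c$ in one of two modes. Either all proper ancestors of $c$ are priced, or all are enforced with given right-hand sides. It returns the image under $B_c$ and the cost of an optimum, or reports infeasibility.

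To *open* a row is to make it an enforced linking row and to replace its block by the blocks of its children. The procedure opens $c$, and then performs the following steps in rounds $j=1,2,\dots$.

1. Regard the blocks that are not yet fixed as an instance of (Link) with $\rho=\rho_j$. Maximize $q$, and report infeasibility if it is unbounded.
2. Compute the shortlist $J$. Fix each block outside $J$ to its response $\bar x^i$, and subtract the total contribution from the enforced right-hand sides.
3. If $J$ contains only columns, solve the remaining program of constant size and stop. Otherwise open all rows in $J$ and keep its columns.

The definition of $\rho_j$ ensures that round $j$ has at most $\rho_j$ linking rows. Each round descends one level, so there are at most $d+1$ rounds. By Lemma 12, step 2 preserves feasibility and the optimal value.

Steps 1 and 2 need summaries. Those of the kept columns are computed directly. Those of the light children of the newly opened rows come from constantly many stabbing queries. For a heavy child $c'$, one priced call of $\mathrm{Solve}(c')$ gives the image $z$ and the cost of a response, or shows that $X_{c'}$ is empty. For each $v$ supported on the ancestors of $c'$, an enforced call with right-hand side $z+v$ then gives the least cost of any $v$-move. For other $v$ there is no move. These are valid move costs. Each recursive call starts again from $\rho_1$, so the choice of constants is not circular.

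**Running time.** The recursion has depth at most $d+1$, so all prices have at most $KL^K$ bits. One call makes at most $P=KL^K$ direct calls for each heavy proper descendant. Apart from making these calls and combining their answers, it takes time $KL^K$. When we solve the root, each heavy vertex therefore receives at most $(P+1)^{d+1}$ calls. This gives (2).

For a coordinate query, rerun the procedure and find where the coordinate was fixed. It is then read from the final program, from a table, or recursively from the priced call that supplied the response. This completes the proof of Theorem 2. ∎

### 3.3 Feasibility

Without costs, every subtree can be replaced by a system of constant size. This follows from two results of Cslovjecsek et al. For an integer matrix $D$, write $\mathrm{Sol}(\beta)=\{z\ge0\text{ integral}\mid Dz=\beta\}$.

**Proposition 17** ([6]; see also [16] for part 2).

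1. *From $D$ one can compute a modulus $M$ and, for each residue class modulo $M$, a finite system of linear inequalities. A vector $\beta$ in that class satisfies the system exactly when $\mathrm{Sol}(\beta)\ne\emptyset$.*
2. *Let $\mathrm{Sol}(0)=\{0\}$. In time $K\,\mathrm{poly}(\log\|\beta\|_\infty)$, where $K$ depends only on $D$, one can write $\beta=\sum_\tau m_\tau\beta_\tau$ with $m_\tau\in\mathbb N$ and $\|\beta_\tau\|_\infty\le K$, so that $\mathrm{Sol}(\beta)$ is the Minkowski sum of $m_\tau$ copies of each $\mathrm{Sol}(\beta_\tau)$.*

*Proof of Theorem 3.* In both cases, constants are chosen level by level from the leaves upwards.

**Primal case.** Add a dummy root, and attach each row as a leaf below its deepest variable. For each vertex $c$ we keep a subsystem $\Sigma_c$ of constant size. It is solvable for exactly the same values $y$ of the ancestors as the whole subtree. For a leaf, it is the row itself.

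Put $\Sigma_c$ in the form $Dz=b'-C'y$, $z\ge0$. Only constantly many pairs $(C',D)$ occur. By Proposition 17(1), on each residue class of $y$ modulo a constant, solvability is described by inequalities $hy\le\beta$ with $h$ from a set of constant size.

Each vertex keeps its children in one priority queue for each residue class and normal $h$, ordered by $\beta$. Its own subsystem consists of its bounds and the subsystems of the children that head some queue. These imply the conditions of all other children.

**Dual case.** Use the tree of Section 3.2. We represent $B_cX_c$ as a translate of $\hat B\,\mathrm{Sol}(\beta)$, where $(\hat B,D)$ comes from a set of constant size and $\mathrm{Sol}(0)=\{0\}$. For a column, the system is $z+z'=u_c-l_c$.

By Proposition 17(2), $B_cX_c$ is a translate of a Minkowski sum of finite sets $T$, taken with multiplicities from a family of constant size. The parent maintains the total translation and the total multiplicity $m_T$ of each $T$ over its children. Its system has variables $z_{T,v}\ge0$ for $v\in T$, the equations $\sum_{v\in T}z_{T,v}=m_T$, and its own row. This is again a representation of the required form.

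In either case, an update changes the representations along one root-leaf path only. We then solve the system at the root, which has constant size. Since $\log n\le L$, this takes time $K\,\mathrm{poly}(L)$. ∎

## 4 Applications

Theorem 1 applies directly to the standard block-structured models in [7]. In a 2-stage stochastic program with bounded blocks, small coefficients and integer scenario weights, scenarios can be added, removed or reweighted in polylogarithmic time. The same holds for layers and line sums of a minimum-cost three-way table with two bounded dimensions.

The theorem also speeds up static computations that involve many related programs.

**Corollary 18 (Leave-one-out optima).** *For a 4-block program as in Theorem 1, the $n$ optimal values obtained by omitting one brick each can be computed in total time $f(a,k)\,n(\log n)^{O(k)}\mathrm{poly}(L)$.*

*Proof.* Insert all bricks. Then delete and reinsert each brick in turn. ∎

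Solving these programs separately takes at least quadratic time. When bricks are agents that share $k$ resources, these values are the counterfactual optima needed for Vickrey–Clarke–Groves payments.

## 5 Hardness and Lower Bounds

SETH [12] asserts that for every $\eta>0$ there is a $q$ such that satisfiability of $q$-CNF formulas with $\nu$ variables cannot be decided in time $O(2^{(1-\eta)\nu})$. Our reduction hides arbitrary lookup tables in the slopes of convex piecewise linear functions.

*Proof of Theorem 4.* Suppose that for some $\varepsilon\in(0,1)$ and some integer $c\ge2$, a data structure as in the theorem exists for every $d$, for at least one of the two classes. Take a $q$-CNF formula with $\nu$ variables and $T$ clauses.

Put $p=\lceil2q/\varepsilon\rceil$ and $P=2cp$. After padding, split the variables into $P$ *query groups* and $p$ *stored groups* of equal size. Each group has $N$ assignments, where $N^{P+p}=2^\nu$.

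Let $j$ range over the $N^p$ assignments of the stored groups. Let $S$ range over the $q$-element sets of query groups. Identify the assignments of $S$ with $\{0,\dots,H-1\}$, where $H=N^q$.

Give each clause to one set $S$ containing all query groups that the clause meets. Let $\psi_{j,S}(e)$ count the clauses of $S$ violated by the assignments $j$ and $e$, and put $\psi_{j,S}(-1)=0$. An assignment $\xi$ of the query groups has restrictions $\xi_S$, and the pair $(\xi,j)$ violates exactly $\sum_S\psi_{j,S}(\xi_S)$ clauses.

For $0\le e<H$ and $\sigma\in\{+1,-1\}$, define an index $\iota=(j,S,e,\sigma)$ with
$$(\omega_\iota,\beta_\iota)=\begin{cases}\big(T+\psi_{j,S}(e)-\psi_{j,S}(e-1),\ e\big)&\text{if }\sigma=+1,\\[2pt] (T,\ e-1)&\text{if }\sigma=-1.\end{cases}$$
All $\omega_\iota$ are nonnegative. For $y\in[0,1]$ let
$$\Phi_j(\xi,y)=-y+\sum_{S,e,\sigma}\omega_\iota\max\{0,\ \xi_S+\sigma y-\beta_\iota\}.$$

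Terms with $e>\xi_S$ vanish, and the others are affine in $y$. For fixed $S$, the terms with $\sigma=+1$ have total slope $T(\xi_S+1)+\psi_{j,S}(\xi_S)$. Those with $\sigma=-1$ have total slope $-T(\xi_S+1)$. So the slope of $\Phi_j$ is the number of violated clauses minus one, and
$$\sum_j\min_{0\le y\le1}\Phi_j(\xi,y)=\sum_j\Phi_j(\xi,0)-\#\{j\mid(\xi,j)\text{ satisfies the formula}\}.\tag{3}$$

The first term on the right is a sum, over $S$, of functions of $\xi_S$ alone. We tabulate these functions in advance. It remains to express the left side as an optimal value.

**Primal treedepth.** Take variables $x_S$, fixed to $\xi_S$ by their bounds, and variables $y_j\in\{0,1\}$. For each $\iota$ take variables $z_\iota,z'_\iota\in[0,H]$ and the row
$$x_S+\sigma y_j-z_\iota+z'_\iota=\beta_\iota .$$
Minimize $\sum_\iota\omega_\iota z_\iota-\sum_jy_j$. Since $\Phi_j$ is affine in $y$, the optimal value is (3).

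For a td-decomposition, put the $x_S$ on a path and make the $y_j$ children of its last vertex. Hang each pair $z_\iota,z'_\iota$ as a path below its $y_j$. The height is $\binom Pq+3$ and the topological height is three.

**Dual treedepth.** By linear programming duality,
$$\min_{0\le y\le1}\Phi_j(\xi,y)=\max_{0\le z_\iota\le\omega_\iota}\Big[\sum_{S,e,\sigma}(\xi_S-\beta_\iota)z_\iota+\min\Big\{0,\ \sum_{S,e,\sigma}\sigma z_\iota-1\Big\}\Big].$$
Take integer variables $z_\iota\in[0,\omega_\iota]$ and $t_S,s_j,s'_j\in[0,1+\sum_\iota\omega_\iota]$, with the rows
$$\sum_{j,e,\sigma}z_\iota-t_S=0\quad\text{for each }S,\qquad \sum_{S,e,\sigma}\sigma z_\iota+s_j-s'_j=1\quad\text{for each }j.$$
Maximize $\sum_S\xi_St_S-\sum_\iota\beta_\iota z_\iota-\sum_js_j$.

After the $t_S$ are eliminated, the linear relaxation splits into programs with a single $\pm1$ row and integral data. These have integral optima, so the optimal value is again (3). There are $\binom Pq$ linking rows, and each column is nonzero in at most one other row.

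**Running time.** In both constructions $d$ depends only on $q$, $\varepsilon$ and $c$. Moreover $n=O(N^{p+q})$ and $L=O(\nu)$. Passing from one $\xi$ to the next takes $\binom Pq$ updates, of bounds in the first construction and of costs in the second.

Since $p+q\le2p$, construction and preprocessing take time $N^P\mathrm{poly}(\nu)$. Running through all $N^P$ assignments $\xi$ takes time
$$N^{P+(p+q)(1-\varepsilon)}\,\mathrm{poly}(\nu)\le N^{P+p-\varepsilon p/2}\,\mathrm{poly}(\nu)=2^{\left(1-\frac{\varepsilon}{4c+2}\right)\nu}\,\mathrm{poly}(\nu).$$
By (3), this decides satisfiability. The saving in the exponent does not depend on $q$, which contradicts SETH. ∎
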